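# A SHORT CONVERGENCE PROOF FOR A NONLINEAR SOR ALGORITHM FOR MATRIX COMPLETION, WITH A NECESSARY EXCEPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** `LMaFit` is a nonlinear successive over-relaxation (SOR) algorithm for low-rank matrix completion. The convergence theorem of Wen, Yin and Zhang asserts that, if the unobserved entries of the iterates stay bounded, a subsequence satisfies the first-order optimality conditions in the limit. Taking the left factor orthonormal, as they do, we give a short proof based on one orthogonality relation. It applies to every such run unless the relaxation weight eventually stays at a finite cap $\tilde\omega\ge2$ while the steps stay away from zero. In particular, it covers the default $\tilde\omega=\infty$ and every $\tilde\omega<2$. The exception cannot be dropped: a rank-one example shows that the theorem, stated for an arbitrary cap, is false.

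**Key words.** matrix completion, nonlinear SOR method, stationary point, counterexample

**AMS subject classifications.** 65K05, 65F55, 90C26

## 1. Introduction.

A common way to fill in a matrix $M\in\mathbb R^{m\times n}$ known only on an index set $\Omega$ is to fit a product of two thin matrices to the data. Let $\mathcal P_\Omega$ keep the entries in $\Omega$ and set the others to zero. Wen, Yin and Zhang [5] designed the nonlinear SOR algorithm `LMaFit` for the model

$$
\min_{X,Y,Z}\ \tfrac12\|XY-Z\|_F^2\quad\text{s.t.}\quad \mathcal P_\Omega(Z)=\mathcal P_\Omega(M),\tag{1.1}
$$

where $X\in\mathbb R^{m\times K}$ and $Y\in\mathbb R^{K\times n}$. The algorithm raises a relaxation weight $\omega$, up to a cap $\tilde\omega$, when progress is slow, and resets it to one when a step fails to reduce the residual. Their main result [5, Theorem 3.5] states that a subsequence of the iterates satisfies the first-order conditions of (1.1) in the limit whenever $\{\mathcal P_{\Omega^c}(X^kY^k)\}$ is bounded. All our references to [5] are to its technical report version.

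The analysis in [5] expresses a step through pseudo-inverses and two projectors, splits the residual reduction into three terms, and then distinguishes cases by the sign of the last term. Xu, Hao, Yin and Su [6] follow this analysis for tensor completion without over-relaxation, deriving the key identity from singular value decompositions. Gillis, Porcelli and Seraghiti [1] adapt the algorithm and its analysis to ReLU matrix decomposition. Yang, Pong and Chen [7] analyze a related method with proximal terms and a line search. Oseledets, Rakhuba and Uschmajew study the local convergence of alternating low-rank methods, both without [3] and with [4] over-relaxation.

Our contribution is a proof that needs no pseudo-inverse, no explicit projector formula for the step, and no splitting of the residual reduction. The key identity is that of [5, Lemma 3.1]; see also [6, Lemma 4.2]. We obtain it by noting that the fitting error is orthogonal to both the old and the new product, in the spirit of the subspace viewpoint of [3]. The same observation bounds both optimality residuals. It also exposes the threshold $\omega=2$ familiar from linear SOR [2].

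We do not prove the statement of [5] for an arbitrary cap, because it is false. We prove it for every run except those in which the weight eventually stays at a finite cap $\tilde\omega\ge 2$ and the steps stay away from zero. The runs covered include all those with the default cap $\tilde\omega=\infty$, and all those to which the argument of [5] applies. We then construct exceptional runs that violate the conclusion, with caps arbitrarily close to $2$.

Section 2 recalls the algorithm. Section 3 contains the complete convergence proof. Section 4 gives the counterexample and relates our result to the original analysis.

## 2. The nonlinear SOR scheme.

We write $A\bullet B=\operatorname{tr}(A^\top B)$, $\|\cdot\|$ for the Frobenius norm, and $\mathcal R(A)$ for the range of $A$. For a pair $(X,Y)$, put

$$
W=XY,\qquad S=\mathcal P_\Omega(M-W),\qquad Z=W+S.
$$

Two of the four first-order conditions of (1.1), namely $\mathcal P_\Omega(Z-M)=0$ and $\mathcal P_{\Omega^c}(Z-XY)=0$, then hold automatically. The other two are

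$$
SY^\top=0,\qquad X^\top S=0.\tag{2.1}
$$

A step with weight $\omega\ge1$ is

$$
Z_\omega=W+\omega S,\qquad X_+=\operatorname{orth}(Z_\omega Y^\top),\qquad Y_+=X_+^\top Z_\omega,\tag{2.2}
$$

and $W_+,S_+,Z_+$ are formed from $(X_+,Y_+)$ as above. Here $\operatorname{orth}(A)$ is an orthonormal basis of $\mathcal R(A)$, padded with zero columns if $A$ is rank deficient. Thus $X_+$ has spectral norm at most one, and $Y_+=X_+^\top W_+$.

The other implementations in [5] produce the same $W_+$ and $Z_+$ with differently normalized factors. The normalization (2.2) is the one adopted in the proof of [5, Theorem 3.5], and we adopt it too.

> **Algorithm 1** (`LMaFit` [5]).
>
> 1. Choose $Y^0$, $\tilde\omega\in(1,\infty]$, $\delta>0$ and $\gamma_1\in(0,1)$. Put $\omega=1$ and $X^0=0$, so that $Z^0=\mathcal P_\Omega(M)$.
> 2. For $k=0,1,2,\dots$, carry out lines 3–6.
> 3. Apply (2.2) to $(X^k,Y^k)$ and let $\gamma=\|S_+\|/\|S^k\|$.
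> 4. If $\gamma\ge1$, reset $\omega$ to $1$ and return to line 3.
> 5. Accept $(X^{k+1},Y^{k+1},Z^{k+1})=(X_+,Y_+,Z_+)$ and record $\omega_k=\omega$.
> 6. If $\gamma\ge\gamma_1$, replace $\delta$ by $\max(\delta,(\omega-1)/4)$ and then $\omega$ by $\min(\omega+\delta,\tilde\omega)$.

The default values in [5] are $\tilde\omega=\infty$, $\delta=1$ and $\gamma_1=0.7$. We denote the change in the product by $D=W_+-W$, and along a run by $D^k=W^{k+1}-W^k$.

## 3. Convergence Analysis.

All the algebra we need is in the following lemma.

**LEMMA 3.1.** *Every step (2.2) satisfies*

$$
\omega SY^\top=DY^\top,\qquad \omega X_+^\top S=X_+^\top D,\qquad \omega S\bullet D=\|D\|^2,\tag{3.1}
$$

*and*

$$
\|S\|^2-\|S_+\|^2=\frac2\omega\|D\|^2-\|\mathcal P_\Omega(D)\|^2\ \ge\ \Big(\frac2\omega-1\Big)\|D\|^2.\tag{3.2}
$$

*Proof.* Let $E=\omega S-D=(I-X_+X_+^\top)Z_\omega$. Since $X_+X_+^\top$ is the orthogonal projector onto $\mathcal R(Z_\omega Y^\top)$, we have $EY^\top=0$ and $X_+^\top E=0$. Hence $E$ is orthogonal to $XY$ and to $X_+Y_+$, so $E\bullet D=0$. These three equations are (3.1). To get (3.2), expand the squared norm of $S_+=S-\mathcal P_\Omega(D)$ and use $S\bullet\mathcal P_\Omega(D)=S\bullet D$. ∎

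**THEOREM 3.2.** *Let $\{(X^k,Y^k,Z^k)\}$ be an infinite run of Algorithm 1 in which $\{\mathcal P_{\Omega^c}(X^kY^k)\}$ is bounded. Then $S^k(Y^k)^\top\to0$ and $(X^k)^\top S^k\to0$ along a common subsequence, except possibly when*

$$
2\le\tilde\omega<\infty,\qquad \omega_k=\tilde\omega\ \text{ for all large }k,\qquad\text{and}\qquad \liminf_{k\to\infty}\|D^k\|>0.\tag{3.3}
$$

*In particular, there is no exception if $\tilde\omega=\infty$ or $\tilde\omega<2$.*

*Proof.* The norms $\|S^k\|$ decrease. Hence $W^k=\mathcal P_{\Omega^c}(W^k)+\mathcal P_\Omega(M)-S^k$ is bounded, and so are $D^k$, $X^k$ and $Y^k$.

At an accepted step the left side of (3.2) is positive, so $\|\mathcal P_\Omega(D)\|\le\sqrt{2/\omega}\,\|D\|$. Using (3.1), $S_+=S-\mathcal P_\Omega(D)$ and $Y_+=X_+^\top W_+$, we obtain, with $C$ independent of the step,

$$
\|X_+^\top S_+\|=\|X_+^\top(D/\omega-\mathcal P_\Omega(D))\|\le 3\|D\|/\sqrt\omega,\tag{3.4}
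$$

$$
\|S_+Y_+^\top\|\le\|S_+W_+^\top\|=\|DW^\top/\omega+SD^\top-\mathcal P_\Omega(D)W_+^\top\|\le C\|D\|.\tag{3.5}
$$

The conclusion now follows in each of three cases.

i) If $\liminf\|D^k\|=0$, it follows from (3.4) and (3.5).

ii) If $\omega_k\to\infty$, it follows for the whole sequence from (3.4) and $S^k(Y^k)^\top=D^k(Y^k)^\top/\omega_k$.

iii) If $S^k\to0$, it follows from the boundedness of $X^k$ and $Y^k$.

Suppose that none of these cases occurs. The left side of (3.2) tends to zero and i) fails, so $\liminf\omega_k\ge2$. Thus there are only finitely many resets. Since iii) fails, $\|S^{k+1}\|/\|S^k\|\to1$, so the test in line 6 is eventually always passed. For large $k$ we therefore have $\omega_{k+1}\ge\min(\omega_k+\delta_0,\tilde\omega)$, where $\delta_0>0$ is the initial increment. Since ii) fails, $\tilde\omega$ is finite and $\omega_k=\tilde\omega$ eventually. This is (3.3). ∎

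For a cap below two, the same estimates make the boundedness assumption unnecessary.

**COROLLARY 3.3.** *If $\tilde\omega<2$, every infinite run of Algorithm 1 has a subsequence that satisfies (2.1) in the limit.*

*Proof.* By (3.2), $\sum_k\|D^k\|^2<\infty$. Estimate (3.4) does not use boundedness, so $(X^k)^\top S^k\to0$. Put $t_k=\|S^0\|+\sum_{j<k}\|D^j\|$. As $W^0=0$, the expansion in (3.5) gives

$$
\|S^{k+1}(Y^{k+1})^\top\|\le(t_k+t_{k+1})\|D^k\|=t_{k+1}^2-t_k^2 .
$$

For $k\ge N$ we have $t_k\le t_N+(k\sum_{j\ge N}\|D^j\|^2)^{1/2}$. Hence $t_k^2=o(k)$, and so $\liminf(t_{k+1}^2-t_k^2)=0$. ∎

## 4. The exceptional case.

Nothing in this section is needed for the proofs above.

### 4.1. A counterexample.

Line 4 asks only for a strict decrease of the residual. One component of the error can supply that decrease forever while another merely changes sign. Let $e\in\mathbb R^n$ be the vector of ones, and let $J=ee^\top$.

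**THEOREM 4.1.** *Let $n\ge7$, and define the rank-one matrix $M\in\mathbb R^{2n\times n}$ and the set $\Omega$ by*

$$
M=\begin{pmatrix}J\\J\end{pmatrix},\qquad \mathcal P_\Omega(M)=\begin{pmatrix}I\\J-I\end{pmatrix}.
$$

*Run Algorithm 1 with $K=1$, $Y^0=e^\top$, $\delta=1$, $\gamma_1=0.7$ and $\tilde\omega=2n/(n-1)$. Then the run is infinite and $\{X^kY^k\}$ is bounded, but no subsequence satisfies (2.1) in the limit, however the factors of $W^k$ are scaled.*

*Proof.* Suppose that $Y$ is a nonzero multiple of $e^\top$ and that, for some $0<a\le1$ and $|b|\le 1$,

$$
W=\begin{pmatrix}(1-a)J\\(1-b)J\end{pmatrix},\qquad S=\begin{pmatrix}aI\\b(J-I)\end{pmatrix}.\tag{4.1}
$$

This holds initially with $a=b=1$. For $1\le\omega\le\tilde\omega$, put

$$
a_+=\Big(1-\frac\omega n\Big)a,\qquad b_+=\Big(1-\frac{\omega(n-1)}n\Big)b,\qquad x=\begin{pmatrix}(1-a_+)e\\(1-b_+)e\end{pmatrix}.
$$

Then $0<a_+<a$, $|b_+|\le|b|$ and $x\ne0$. The two blocks of $Z_\omega$ are symmetric, with row sums $n(1-a_+)$ and $n(1-b_+)$. Therefore $Z_\omega e=nx$ and $x^\top Z_\omega=\|x\|^2e^\top$, which give $Y_+=\pm\|x\|e^\top$ and $W_+=xe^\top$.

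So the form (4.1) persists with $(a_+,b_+)$, and the products are bounded. Since $\|S\|^2=na^2+n(n-1)b^2$ decreases strictly, no step is ever rejected. The weights evolve as follows.

- At $k=0$, we have $\|S^0\|^2=n^2$ and $\|S^1\|^2=n-1$. Thus $\gamma<0.7$ and $\omega_1=1$.
- At $k=1$, we have $\|S^2\|^2\ge n(1-1/n)^4$. Thus $\gamma^2\ge(1-1/n)^3>0.49$ and $\omega_2=2$.
- At $k=2$, both $a$ and $|b|$ are multiplied by $1-2/n\ge5/7$. Thus $\gamma>0.7$ and $\omega_3=\min(3,\tilde\omega)=\tilde\omega$.

The weight then stays at $\tilde\omega$. For $k\ge3$ we obtain

$$
a_{k+1}=\frac{n-3}{n-1}\,a_k,\qquad b_{k+1}=-b_k,\qquad |b_k|=\beta:=\frac{n-2}{n^3}.
$$

Since $S\bullet W=na(1-a)+n(n-1)b(1-b)$, it follows that

$$
\liminf_{k\to\infty}|S^k\bullet W^k|=n(n-1)\beta(1-\beta)>0.
$$

On the other hand, any factorization $W=XY$ with $K=1$ has $\|X\|\|Y\|=\|W\|$, and hence

$$
(S\bullet W)^2=\big((SY^\top)\bullet X\big)\big((X^\top S)\bullet Y\big)\le\|SY^\top\|\,\|X^\top S\|\,\|W\|.
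$$

The product of the two residual norms in (2.1) is therefore eventually bounded away from zero. ∎

A restart at the cap removes the exception. Suppose that $\tilde\omega$ is finite and that line 6 is changed to set $\omega=1$ whenever $\gamma\ge\gamma_1$ and $\omega$ already equals $\tilde\omega$. Then either $S^k\to0$, or $\omega_k=1$ infinitely often and (3.2) gives $\liminf\|D^k\|=0$. Under the boundedness assumption, cases iii) and i) of the proof of Theorem 3.2 apply unchanged. Restarts are a standard device, and to our recollection the algorithm of [1] uses one at its cap.

### 4.2. Relation to the original analysis.

Let $P$ and $Q$ be the orthogonal projectors onto $\mathcal R(Y^\top)$ and $\mathcal R(X_+)$. The three terms used in [5] are

$$
\rho_{12}=\|SP\|^2+\|QS(I-P)\|^2,\qquad \rho_3=\frac{\|\mathcal P_{\Omega^c}(D)\|^2}{\omega^2},\qquad \rho_4=\frac{\|S_++(\omega-1)S\|^2}{\omega^2}-\|S_+\|^2 .
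$$

By (3.1) and (2.2), $DP=\omega SP$ and $D(I-P)=\omega QS(I-P)$. Thus $\rho_{12}=\|D\|^2/\omega^2$, and

$$
\|S-t\,\mathcal P_\Omega(D)/\omega\|^2=\|S\|^2-2t\rho_{12}+t^2(\rho_{12}-\rho_3).
$$

The values at $t=1$ and $t=\omega$ are the two terms of $\rho_4$, so

$$
\|S\|^2-\|S_+\|^2=\rho_{12}+\rho_3+\rho_4,\qquad \rho_4=(\omega^2-1)\rho_3-(\omega-1)^2\rho_{12}.\tag{4.2}
$$

The proof of [5, Theorem 3.5] reduces to three situations: $\rho_4\ge0$ eventually, $S^k\to0$, or $\omega_k=1$ infinitely often. Each is incompatible with (3.3). The first is excluded by (4.2), the second by the consequence $\|D\|\le\omega\|S\|$ of (3.1), and the third directly. Theorem 3.2 therefore covers all three.

The reduction itself fails in case iii) of that proof. It infers infinitely many resets from infinitely many steps with $\rho_4<0$ and $\gamma\ge\gamma_1$. In Theorem 4.1 all late steps are of this kind, yet no reset occurs.

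Lemma 3.1 also gives the strict descent asserted in [5, Theorem 3.4], on the explicit interval $1\le\omega<2$. Assume $\mathcal R(X)=\mathcal R(W)$. This holds when $Y$ has full row rank, as assumed in [5, section 2.2]. It also holds at every iterate, since $X^0=0$ and $W_+Y^\top=Z_\omega Y^\top$. If a step with $\omega<2$ does not reduce the residual, then $D=0$ by (3.2). Now (3.1) gives $SY^\top=0$ and $W^\top S=W_+^\top S=0$, which imply (2.1). In particular, a run can fail to be infinite only by reaching a stationary point.

Finally, (4.2) shows that $\rho_3(1)>0$ implies $\rho_4(\omega)>0$ for $\omega$ slightly above $1$, provided $\operatorname{rank}(Z_\omega Y^\top)$ is constant near $\omega=1$, so that $Q$ is continuous there. This is the last assertion of [5, Theorem 3.4], which assumes instead that $\operatorname{rank}(Z_\omega)$ is constant. That assumption does not suffice. For $X=1$, $Y=(1,1)$, $\Omega=\{(1,1)\}$ and $M_{11}=-1$, we have $Z_\omega=(1-2\omega,1)$ and $\rho_3(1)=1$, but $\rho_4(\omega)=-4(\omega-1)^2$.

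## 5. Conclusion.

The convergence of `LMaFit` rests on the orthogonality of the fitting error to the old and the new product. With an orthonormal left factor and bounded unobserved entries, this gives a subsequence that is stationary in the limit for every run outside (3.3). That includes every such run with $\tilde\omega=\infty$, and for $\tilde\omega<2$ boundedness is not needed. Since the caps in Theorem 4.1 decrease to $2$, the bound $2$ cannot be replaced by a larger constant. We do not claim a counterexample for each individual cap in $[2,\infty)$.
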